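\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{exam}{Example}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\avg}{avg}

\title{A Short Proof of Covariance Concentration\\ for Arbitrary Subsets of Gaussian Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When samples are selected after looking at the data, their covariance matrix has to be controlled for all possible selections at once. For Gaussian vectors, Liu, Wang, and Balzano recently obtained a sharp lower bound of this kind on the smallest eigenvalue. Their proof combines a net of the sphere, a covariance concentration theorem, and two Bernstein inequalities. In this paper, we give a short proof that needs none of these tools. We integrate one explicit random function over a spherical shell. The integral has a small mean, whereas a single bad subset would make it large. The argument uses only the inequalities of Jensen and Markov, and it yields a stronger theorem with explicit constants. In particular, for subsets of proportion $\kappa$ in dimension $m$, a sample size of order $m\kappa^{-1}\log(e/\kappa)$ suffices, which is optimal up to the logarithm. The same method proves the companion bound on the largest eigenvalue.
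\end{abstract}

\section{Introduction}\label{sec:intro}

Lower bounds on the spectrum of a sample covariance matrix underlie many recovery guarantees in statistics and numerical linear algebra. In problems such as subspace clustering or solving corrupted linear systems, the relevant matrix is
\[
\bm S_\Omega:=\sum_{i\in\Omega}\bm a_i\bm a_i^T,
\]
where the index set $\Omega\subseteq[M]$ is itself a function of the samples $\bm a_1,\dots,\bm a_M\in\R^m$. One then needs an estimate that is valid for all large subsets simultaneously. The main theorem of Liu, Wang, and Balzano \cite[Theorem 1]{LWB} provides one. We recall it for comparison only.

\begin{fact}\label{fact:LWB}
Let $\bm a_1,\dots,\bm a_M$ be independent $\mathcal N(\bm 0,\bm I_m)$ vectors. For $\kappa\in(0,1]$ and $\eta\in(0,1/2)$, put
\begin{align}\label{eq:gamma-mu}
\gamma:=\Phi^{-1}\left(\frac{1+(1-\eta)\kappa}{2}\right),\qquad
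\mu:=(1-\eta)\kappa-\sqrt{\frac2\pi}\,\gamma e^{-\gamma^2/2}.
\end{align}
For an absolute constant $c_1>0$, the probability that $\lambda_{\min}(\bm S_\Omega)\ge(1-\eta)^2\mu M$ for all $\Omega\subseteq[M]$ with $|\Omega|\ge\kappa M$ is at least
\begin{align}\label{eq:prob-LWB}
1-2\left(\frac{22}{\eta\sqrt\mu}+1\right)^m\left(e^{-\eta^2\kappa M/2}+e^{-c_1\eta^2\mu^2M}\right)-2e^{-2M}.
\end{align}
\end{fact}

The proof in \cite{LWB} first fixes a direction. It bounds the number of small projections by one Bernstein inequality and the sum of their squares by another, and then compares $\Omega$ with the set of small projections. A union bound extends this to a net of the sphere. To pass from the net to the sphere, it needs the operator norm of the data matrix, which it takes from the covariance concentration theorem. That theorem is itself a uniform estimate over the sphere. Our purpose is to prove Fact~\ref{fact:LWB} directly, without any such input.

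\subsection{Our Contributions}

First, we give a short proof of Fact~\ref{fact:LWB} for all values of the parameters; see Theorem~\ref{thm:lower} and Appendix~\ref{app:lower}. It rests on two observations. The truncated parabola $h(t)=(1-t^2/\gamma^2)_+$ reduces all subsets to one sum of independent $[0,1]$-valued variables. Moreover, the \emph{average} of a quadratic form over a ball differs from its value at the center by a trace, which involves no supremum over directions. Table~\ref{tab:compare} lists the steps that these observations remove.

Second, the shorter proof gives a stronger result. The term containing $c_1$ disappears from \eqref{eq:prob-LWB}, and the factor $(1-\eta)^2$ improves to $1-\eta$. This makes the required sample size nearly optimal in $\kappa$.

Finally, the method also recovers the bound on the largest eigenvalue in \cite[Theorem 2]{LWB}, and the lower bound carries over to heavy-tailed vectors; see Theorem~\ref{thm:upper} and Corollary~\ref{cor:general}. Neither is needed for the main proof.

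\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of Fact~\ref{fact:LWB}.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Task & Proof in \cite{LWB} & This paper\\
\midrule
All subsets & count the small projections, then compare sets & $h(t)\ge1-t^2/\gamma^2$ and $h\ge0$\\
One direction & Bernstein (Bernoulli and subexponential) & $e^{\eta h}\le1+(e^\eta-1)h$\\
All directions & net, covering number, union bound & one integral\\
Size of the data & covariance concentration theorem & $\E e^{g^2/4}=\sqrt2$ for $g\sim\mathcal N(0,1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}\label{sec:related}

\paragraph{Erasure-robust frames and row deletion.}
Fickus and Mixon \cite{FM} introduced frames that stay well conditioned under arbitrary erasures. Wang \cite{Wang} and Han and Xu \cite{HX} studied Gaussian matrices with an arbitrary fixed fraction of rows erased. In their analysis of the quantile Kaczmarz method, Haddock et al.\ \cite{HNRS} obtained a lower bound that is of order $\kappa^3M$ in our normalization. For rows uniform on the sphere, Steinerberger \cite{Stein} predicted that the exact asymptotic constant is a truncated Gaussian second moment. Colbrook and Stepaniants \cite[Section 7]{CS} recently settled that question, working with trimmed sums of squared projections. Our step-by-step comparison is with \cite{LWB} alone, which contains the only proof of Fact~\ref{fact:LWB} itself that we know.

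\paragraph{Averaging in place of nets.}
Bounding a supremum by an integral of exponentials is the PAC-Bayesian method \cite{McA,AC}. Oliveira \cite{Oli} applied it, with Gaussian smoothing, to the smallest eigenvalue of the full sample covariance matrix, and the trace already appears there as the cost of smoothing. Mourtada \cite{Mou} smoothed over spherical caps. Our averaging step is an elementary version of their argument, in which Euclidean balls reduce the entropy computation to a ratio of volumes. Oliveira and Rico \cite{OR} used PAC-Bayesian bounds to analyze trimmed covariance estimators. Uniformity over directions can also be approached through empirical process theory, as in \cite{KM,BM}, but we do not need it.

\paragraph{Trimmed sums.}
The inequality with which we eliminate $\Omega$ is the easy half of the variational formula for the conditional value-at-risk \cite{RU}, or for the sum of the $k$ largest entries of a vector \cite{OT}. Thus neither of our two devices is new. Our contribution is to combine them into a proof of Fact~\ref{fact:LWB}: the truncated parabola is used to bound the expectation, while the untruncated quadratic form of a bad subset is used to compute the average.

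\paragraph{Notation.}
We write $[M]=\{1,\dots,M\}$ and $t_+=\max\{t,0\}$. The letter $g$ stands for an $\mathcal N(0,1)$ variable and $\Phi$ for its distribution function. The norm $\|\cdot\|$ is Euclidean, $B(\bm y,\varepsilon)\subseteq\R^m$ is the closed ball with center $\bm y$ and radius $\varepsilon$, and $\avg$ denotes an average with respect to Lebesgue measure.

\section{Main Results}\label{sec:main}

We state the Gaussian bounds in Section~\ref{subsec:gauss} and record what the proof gives for other distributions in Section~\ref{subsec:general}.

\subsection{Concentration Inequalities}\label{subsec:gauss}

We begin with the smallest eigenvalue. By the definition of $\gamma$ and an integration by parts, the parameters in \eqref{eq:gamma-mu} satisfy
\begin{align}\label{eq:meaning}
\P(|g|\le\gamma)=(1-\eta)\kappa,\qquad \E\left[g^2\bm 1\{|g|\le\gamma\}\right]=\mu .
\end{align}
In particular, $0<\gamma<\infty$ and $0<\mu<1$.

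\begin{theorem}\label{thm:lower}
Let $\bm a_1,\dots,\bm a_M$ be independent $\mathcal N(\bm 0,\bm I_m)$ vectors, let $\kappa\in(0,1]$ and $\eta\in(0,1/2)$, and let $\gamma,\mu$ be as in \eqref{eq:gamma-mu}. With probability at least
\begin{align}\label{eq:prob}
1-\left(\frac{5}{\eta\sqrt\mu}\right)^me^{-\eta^2\kappa M/2}-e^{-2M},
\end{align}
every $\Omega\subseteq[M]$ with $|\Omega|\ge\kappa M$ satisfies
\begin{align}\label{eq:min}
\lambda_{\min}(\bm S_\Omega)\ge(1-\eta)\mu M.
\end{align}
\end{theorem}

The complete proof is in Appendix~\ref{app:lower}. We add three comments.

\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:lower} contains Fact~\ref{fact:LWB}. Indeed, $1-\eta\ge(1-\eta)^2$, and \eqref{eq:prob} exceeds \eqref{eq:prob-LWB} for every $c_1>0$. No relation between $M$ and $m$ is assumed.

\item For fixed $\eta$, the bound is effective once $M/m\gtrsim\kappa^{-1}\log(e/\kappa)$; see Appendix~\ref{app:kappa}. The corresponding condition for \eqref{eq:prob-LWB} is $M/m\gtrsim\kappa^{-6}\log(e/\kappa)$ \cite[Appendix A.2]{LWB}. A Hoeffding bound noted inside the proof in \cite{LWB} would give the power $\kappa^{-2}$.

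\item The power $\kappa^{-1}$ cannot be improved when $m\ge2$. By considering the rank of $\bm S_\Omega$, we see that \eqref{eq:min} forces $\lceil\kappa M\rceil\ge m$, and hence $M>(m-1)/\kappa$.
\end{itemize}

\begin{exam}\label{exam:numbers}
For $\kappa=0.05$ and $\eta=0.2$, the probability \eqref{eq:prob} is at least $0.999$ whenever $M\ge1.6\times10^4m$. The same parameters are illustrated in \cite[Example 1]{LWB} with $M=10^6m$.
\end{exam}

The largest eigenvalue can be treated in the same way, as we show in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $\bm a_1,\dots,\bm a_M$ be independent $\mathcal N(\bm 0,\bm I_m)$ vectors. For $\eta\in(0,1/2)$ and $0<\kappa\le1/(1+\eta)$, put
\[
\bar\gamma:=\Phi^{-1}\left(1-\frac{(1+\eta)\kappa}{2}\right),\qquad
\bar\mu:=(1+\eta)\kappa+\sqrt{\frac2\pi}\,\bar\gamma e^{-\bar\gamma^2/2}.
\]
With probability at least $1-(6/\eta)^me^{-\eta^2\bar\mu M/6}$, every $\Omega\subseteq[M]$ with $|\Omega|\le\kappa M$ satisfies
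\begin{align}\label{eq:max}
\lambda_{\max}(\bm S_\Omega)\le(1+\eta)^2\bar\mu M.
\end{align}
\end{theorem}

Since $\bar\mu\ge\kappa$, this implies \cite[Theorem 2]{LWB}, where the bound on the failure probability of \eqref{eq:max} includes the term $2(6/\eta+1)^me^{-\eta^2\kappa M/6}$.

\subsection{Extension to Heavy-Tailed Random Vectors}\label{subsec:general}

Because no operator norm enters the proof of Theorem~\ref{thm:lower}, it does not require light tails. The following statement is verified in Appendix~\ref{app:general}.

\begin{corollary}\label{cor:general}
Let $\bm a_1,\dots,\bm a_M\in\R^m$ be independent random vectors, $\kappa\in(0,1]$, and $\eta\in(0,1/2)$. Suppose that $\gamma>0$ and $\mu\in(0,1]$ satisfy, for all $i\in[M]$ and all unit vectors $\bm x$,
\begin{align}\label{eq:general}
\P\left(|\bm a_i^T\bm x|\le\gamma\right)\le(1-\eta)\kappa,\qquad
\E\left[(\bm a_i^T\bm x)^2\bm 1\{|\bm a_i^T\bm x|\le\gamma\}\right]\ge\mu.
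\end{align}
Then the conclusion of Theorem~\ref{thm:lower} holds with $e^{-2M}$ replaced by $\P\big(\sum_{i=1}^M\|\bm a_i\|^2>10mM\big)$.
\end{corollary}

Under the normalization $\E\|\bm a_i\|^2\le m$, the last probability is at most $1/10$. For i.i.d.\ samples from a fixed law with this normalization, it tends to zero as $M\to\infty$ by the law of large numbers.

\section{Conclusions and Limitations}

We proved the subset covariance bounds of \cite{LWB} for Gaussian vectors from the inequalities of Jensen and Markov, with explicit constants and a nearly optimal sample size for the smallest eigenvalue. Our sample size still contains a logarithmic factor, which comes from the volume of a small ball, and we do not determine whether it is necessary. The proof also uses independence to factor an exponential moment, so it does not cover the mixing sequences considered in \cite{LWB}.

\begin{thebibliography}{99}\small

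\bibitem{AC} J.-Y. Audibert and O. Catoni. Robust linear least squares regression. \emph{Ann. Statist.}, 39, 2011.

\bibitem{BM} D. Bartl and S. Mendelson. Structure preservation via the Wasserstein distance. arXiv:2209.07058, 2022.

\bibitem{CS} M. J. Colbrook and G. Stepaniants. Numerical linear algebra, explained: Twenty problem resolutions. arXiv:2611.40370, 2026.

\bibitem{FM} M. Fickus and D. G. Mixon. Numerically erasure-robust frames. \emph{Linear Algebra Appl.}, 437, 2012.

\bibitem{HNRS} J. Haddock, D. Needell, E. Rebrova, and W. Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. arXiv:2009.08089, 2020.

\bibitem{HX} B. Han and Z. Xu. Robustness properties of dimensionality reduction with Gaussian random matrices. arXiv:1501.01695, 2015.

\bibitem{KM} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. arXiv:1312.3580, 2013.

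\bibitem{LWB} H. Liu, P. Wang, and L. Balzano. A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766, 2026.

\bibitem{McA} D. A. McAllester. Some PAC-Bayesian theorems. \emph{Machine Learning}, 37, 1999.

\bibitem{Mou} J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.}, 50, 2022. arXiv:1912.10754.

\bibitem{OT} W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. \emph{Inform. Process. Lett.}, 85, 2003.

\bibitem{Oli} R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

\bibitem{OR} R. I. Oliveira and Z. F. Rico. Improved covariance estimation: Optimal robustness and sub-Gaussian guarantees under heavy tails. \emph{Ann. Statist.}, 52, 2024.

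\bibitem{RU} R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk}, 2, 2000.

\bibitem{Stein} S. Steinerberger. Quantile-based random Kaczmarz for corrupted linear systems of equations. arXiv:2107.05554, 2021.

\bibitem{Wang} Y. Wang. Random matrices and erasure robust frames. arXiv:1403.5969, 2014.

\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf Appendices}\end{center}

\section{Proofs for Section~\ref{sec:main}}

A uniform point of the unit ball has mean zero and, by symmetry, covariance $c\bm I_m$, where $cm\le1$ is its mean squared norm. Expanding the quadratic form therefore gives, for every positive semidefinite $\bm S$,
\begin{align}\label{eq:ball}
\bm y^T\bm S\bm y\ \le\ \avg_{\bm v\in B(\bm y,\varepsilon)}\bm v^T\bm S\bm v\ \le\ \bm y^T\bm S\bm y+\frac{\varepsilon^2}{m}\tr\bm S.
\end{align}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

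\begin{proof}
Let $h(t):=(1-t^2/\gamma^2)_+\in[0,1]$, and define
\[
W(\bm v):=\exp\left(\eta\sum_{i=1}^M\Big[h(\bm a_i^T\bm v)-\kappa+\frac{\mu}{\gamma^2}\Big]\right),\qquad
Z:=\frac{1}{\vol B(\bm 0,1)}\int_{1\le\|\bm v\|\le5/4}W(\bm v)\,d\bm v.
\]

\emph{The mean of $Z$ is small.} Let $\|\bm v\|\ge1$. Since $h$ is nonincreasing in $|t|$, \eqref{eq:meaning} gives
\begin{align}\label{eq:mean-h}
\E h(\bm a_i^T\bm v)\le\E h(g)=(1-\eta)\kappa-\mu/\gamma^2.
\end{align}
By convexity, $e^{\eta h}\le1+(e^\eta-1)h$. Hence
\[
\log\E e^{\eta h(\bm a_i^T\bm v)}
\le(e^\eta-1)\Big[(1-\eta)\kappa-\frac{\mu}{\gamma^2}\Big]
\le\Big(\eta-\frac{\eta^2}{2}\Big)\kappa-\frac{\eta\mu}{\gamma^2},
\]
where we used $(1-\eta)(e^\eta-1)=\eta-\sum_{k\ge2}(k-1)\eta^k/k!$ and $e^\eta-1\ge\eta$. By independence, $\E W(\bm v)\le e^{-\eta^2\kappa M/2}$. Integrating over $\bm v$, we get $\E Z\le(5/4)^me^{-\eta^2\kappa M/2}$.

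\medskip
\emph{A bad subset makes $Z$ large.} Put $\varepsilon:=\eta\sqrt\mu/4<1/8$ and $T:=\sum_{i=1}^M\|\bm a_i\|^2$. Suppose that $T\le10mM$ and that $\bm x^T\bm S_\Omega\bm x<(1-\eta)\mu M$ for some unit vector $\bm x$ and some $\Omega$ with $|\Omega|\ge\kappa M$. Using $h(t)\ge1-t^2/\gamma^2$ for $i\in\Omega$ and $h\ge0$ for $i\notin\Omega$, we have
\[
\log W(\bm v)\ge\frac{\eta}{\gamma^2}\left(\mu M-\bm v^T\bm S_\Omega\bm v\right)\qquad\text{for all }\bm v.
\]
The ball $D:=B((1+\varepsilon)\bm x,\varepsilon)$ lies in the shell $1\le\|\bm v\|\le5/4$. As $\tr\bm S_\Omega\le T$ and $(1+\varepsilon)^2\le1+\eta$, \eqref{eq:ball} gives
\[
\avg_{\bm v\in D}\bm v^T\bm S_\Omega\bm v\le(1+\eta)(1-\eta)\mu M+\tfrac{10}{16}\eta^2\mu M\le\mu M.
\]
Thus $\avg_D\log W\ge0$. By Jensen's inequality $\avg_DW\ge1$, and so $Z\ge\varepsilon^m$.

\medskip
\emph{Conclusion.} If \eqref{eq:min} fails for some $\Omega$ with $|\Omega|\ge\kappa M$, then $Z\ge\varepsilon^m$ or $T>10mM$. Since $T$ is a sum of $mM$ independent copies of $g^2$ and $\E e^{g^2/4}=\sqrt2\le e^{1/2}$, Markov's inequality yields
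\[
\P(Z\ge\varepsilon^m)\le\left(\frac{5}{\eta\sqrt\mu}\right)^me^{-\eta^2\kappa M/2},\qquad
\P(T>10mM)\le\big(\sqrt2\,e^{-5/2}\big)^{mM}\le e^{-2M}.\qedhere
\]
\end{proof}

\subsection{Admissible Values of $\kappa$ in Theorem~\ref{thm:lower}}\label{app:kappa}

The function $F(t):=\P(|g|\le t)$ satisfies $F(t)\le\sqrt{2/\pi}\,t$ for $t\ge0$. Therefore
\[
\mu=\int_0^\gamma t^2\,dF(t)\ge\frac\pi2\int_0^\gamma F(t)^2\,dF(t)=\frac\pi6(1-\eta)^3\kappa^3.
\]
For $\delta\in(0,1)$, the probability \eqref{eq:prob} is at least $1-\delta-e^{-2M}$ as soon as
\[
M\ge\frac{2}{\eta^2\kappa}\left(m\log\frac{5}{\eta\sqrt\mu}+\log\frac1\delta\right).
\]
For fixed $\eta$ and $\delta$, the right-hand side is $O(m\kappa^{-1}\log(e/\kappa))$. In Example~\ref{exam:numbers}, we have $\mu\ge3.3\times10^{-5}$, so $\log(5/(\eta\sqrt\mu))\le8.4$, while $\eta^2\kappa M/2\ge16m$. The failure probability is then at most $e^{-7.6m}+e^{-2M}<10^{-3}$.

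\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Let $h(t):=(t^2-\bar\gamma^2)_+$, $\theta:=\eta/4$, and $r:=(1+2\theta)^{-1/2}$, and define
\[
W(\bm v):=\exp\left(\theta\sum_{i=1}^M\Big[h(\bm a_i^T\bm v)+\kappa\bar\gamma^2-(1+\eta)\bar\mu\Big]\right),\qquad
Z:=\avg_{\bm v\in B(\bm 0,r)}W(\bm v).
\]

\emph{The mean of $Z$ is small.} We have $\P(|g|\ge\bar\gamma)=(1+\eta)\kappa$ and $\E[g^2\bm 1\{|g|\ge\bar\gamma\}]=\bar\mu$, so $\E h(g)\le\bar\mu-\kappa\bar\gamma^2$. The density of $rg$ at $t$ is $r^{-1}e^{-\theta t^2}$ times that of $g$. Hence, for $\|\bm v\|\le r$,
\[
\E e^{\theta h(\bm a_i^T\bm v)}-1\le\E\big[e^{\theta h(rg)}-1\big]
=\frac1r\,\E\big[(e^{\theta h(g)}-1)e^{-\theta g^2}\big]
\le\frac\theta r\,\E h(g)\le\theta\big[(1+\theta)\bar\mu-\kappa\bar\gamma^2\big].
\]
The second inequality uses $h(g)\le g^2$ and $1-e^{-s}\le s$, and the last uses $1\le1/r\le1+\theta$. By independence,
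\[
\E Z\le e^{-\theta(\eta-\theta)\bar\mu M}=e^{-3\eta^2\bar\mu M/16}\le e^{-\eta^2\bar\mu M/6}.
\]

\emph{A bad subset makes $Z$ large.} Suppose that $\bm x^T\bm S_\Omega\bm x>(1+\eta)^2\bar\mu M$ for some unit vector $\bm x$ and some $\Omega$ with $|\Omega|\le\kappa M$. From $h(t)\ge t^2-\bar\gamma^2$ and $h\ge0$, we obtain
\[
\log W(\bm v)\ge\theta\left(\bm v^T\bm S_\Omega\bm v-(1+\eta)\bar\mu M\right).
\]
The ball $D:=B((1-\eta/6)r\bm x,\eta r/6)$ lies in $B(\bm 0,r)$. Since $\eta<1/2$,
\[
(1-\eta/6)^2(1+\eta)\ge(1-\eta/3)(1+\eta)\ge1+\eta/2=r^{-2},
\]
so \eqref{eq:ball} gives $\avg_{\bm v\in D}\bm v^T\bm S_\Omega\bm v\ge(1+\eta)\bar\mu M$. By Jensen's inequality $\avg_DW\ge1$, and so $Z\ge(\eta/6)^m$. By Markov's inequality, this has probability at most $(6/\eta)^me^{-\eta^2\bar\mu M/6}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:general}}\label{app:general}

\begin{proof}
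In Appendix~\ref{app:lower}, the Gaussian law is used only for \eqref{eq:mean-h} and for the tail of $T$. With $h$ as defined there, $\|\bm v\|\ge1$, and $\bm x=\bm v/\|\bm v\|$, assumption \eqref{eq:general} gives
\[
\E h(\bm a_i^T\bm v)\le\E h(\bm a_i^T\bm x)\le(1-\eta)\kappa-\mu/\gamma^2.
\]
This replaces \eqref{eq:mean-h}. The rest of that proof applies as written, with $\P(T>10mM)$ left unestimated.
\end{proof}

\end{document}
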